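# Online Multiple Knapsack with Predictions of the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency predictions tell an online knapsack algorithm roughly how many items of each type will arrive. With many knapsacks there are too many types to count. We therefore study a weaker prediction: the value of the offline optimum, as a function of the capacities, within a factor $1+\epsilon$. We consider fractional online multiple knapsack in adversarial order, with item values in $[1,\theta]$ and degree at most $\Delta$. The case $\theta=1$ includes AdWords and bipartite matching.

Let $\xi=\epsilon\ln(\Delta/\epsilon)\le 1/2$. We give an algorithm with competitive ratio $1-O(\theta\sqrt{\xi\ln(1/\xi)})$ for any number of knapsacks. We also prove that no algorithm beats $1-\Omega(\sqrt{\xi/\ln(1/\xi)})$, even for matching, when $\Delta\ge\epsilon^{-2}$ is large and the number of knapsacks is unrestricted. Thus, for fixed $\theta$ and growing $\Delta$, predicting the optimum suffices to approach it online exactly when $\epsilon=o(1/\log\Delta)$.

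## 1 Introduction

How little does an online algorithm need to know about its input in order to be nearly optimal? Im, Kumar, Montazer Qaem, and Purohit [12] showed that a range for the amount of items of each value is a useful prediction for online knapsack, and they found the best algorithm for every such prediction. They closed by proposing two directions: other problems, and other kinds of weak predictions.

The two directions meet when there are many knapsacks. The type of an item then specifies where it may go and what it earns there. Even in unweighted matching, $m$ knapsacks give $2^m$ types. Today's input may share no type with yesterday's, so ranges for individual types say very little. Aggregate quantities can still be stable. For example, an advertising platform may predict well how much it could earn from any given budgets, although it cannot predict a single impression.

Such a prediction gives the value of the optimum, but it names neither the items nor a solution. In this paper we determine how accurate it must be for an online algorithm to collect nearly that value.

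**Multiple Knapsack Problem and the Prediction Model.** There are $m$ knapsacks with capacities $b_i>0$, and finitely many items arrive in adversarial order. Item $t$ reveals a set $E_t$ of eligible knapsacks, with a size $s_{ti}>0$ and a profit $p_{ti}$ for each $i\in E_t$. The algorithm irrevocably assigns fractions of the item, summing to at most one, subject to the capacities. It aims to maximize its total profit. Two bounds are known in advance.

- Every *value* $p_{ti}/s_{ti}$ lies in $[1,\theta]$. Sizes can be rescaled in each knapsack separately, so $\theta$ only limits the spread of values within one knapsack.
- The *degree* is at most $\Delta$, where $\Delta\ge2$. This means that $|E_t|\le\Delta$ for every item and $\sum_t s_{ti}\le\Delta b_i$ for every knapsack.

Fractional AdWords and vertex-weighted matching have $\theta=1$. Without predictions, their optimal competitive ratio for unbounded degree is $1-1/e$ [14, 17].

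For $c\in\mathbb R^m_{\ge0}$, let $V(c)$ be the offline optimum with capacities $c$, and let $\mathrm{OPT}=V(b)$. For $0<\epsilon\le1$, an *$\epsilon$-prediction* is a function $\ell$, given together with $\epsilon$. An input *respects* it if
$$\ell(c)\le V(c)\le(1+\epsilon)\,\ell(c)\qquad\text{for all }c\ge0 .$$
An algorithm is $\alpha$-competitive if its expected profit is at least $\alpha\cdot\mathrm{OPT}$ on every input that obeys the two bounds and respects the prediction.

Frequency predictions whose upper and lower ends are within a factor $1+\epsilon$ yield an $\epsilon$-prediction: take the optimum of the instance formed by the lower ends. In the other direction, two inputs can respect the same $\epsilon$-prediction without sharing any type.

In a *matching instance*, $s_{ti}=p_{ti}=s_t$ for all $i\in E_t$. Let $N(S)$ be the total size of the items eligible for at least one knapsack in $S$. By max-flow min-cut,
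$$V(c)=\min_S\Big(N(S)+\sum_{i\notin S}c_i\Big).\tag{1}$$
Also, $N(S)=V(c)$ when $c$ is large on $S$ and zero elsewhere. For matching, then, our model amounts to a frequency prediction for each set in Hall's condition. Such predictions have representations of polynomial size [5].

### 1.1 Our Results and Techniques

Throughout, let $\xi=\epsilon\ln(\Delta/\epsilon)$. All hidden constants are absolute.

**Theorem 1.** *Consider fractional online multiple knapsack with values in $[1,\theta]$ and degree at most $\Delta$. If $\xi\le1/2$, then for every $\epsilon$-prediction there is a deterministic algorithm with competitive ratio*
$$1-O\big(\theta\sqrt{\xi\ln(1/\xi)}\big).$$

Our main technical result is that this dependence on $\xi$ is optimal up to a factor $\ln(1/\xi)$.

**Theorem 2.** *Let $\Delta$ exceed an absolute constant, let $\Delta^{-1/2}\le\epsilon\le1$, and put $\bar\xi=\min(\xi,1/2)$. For some number of knapsacks, there are capacities and an $\epsilon$-prediction for which every algorithm, even a randomized one, has competitive ratio at most*
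$$1-\Omega\Big(\sqrt{\bar\xi/\ln(1/\bar\xi)}\Big)$$
*on matching instances of degree at most $\Delta$.*

For fixed $\theta$ and $\Delta\to\infty$, the ratio that can be guaranteed for all $\epsilon$-predictions therefore tends to one if and only if $\epsilon\log\Delta\to0$.

The theorems also reveal a discontinuity. Exact values of $N(S)$ determine a matching instance by inclusion–exclusion, so they allow ratio one. Yet for *every* fixed $\epsilon>0$, knowing all of them within $1+\epsilon$ leaves an absolute constant loss when the degree is unbounded.

Our algorithm, JITTER, posts prices perturbed by Gumbel noise. The prediction determines the expected surplus of the items at any prices, up to a small error. The load on a set of knapsacks is a derivative of this surplus. The noise makes the surplus analytic, with bounds independent of $m$, so accurate values give accurate derivatives.

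The lower bound must mislead the algorithm while nearly preserving all $2^m$ numbers $N(S)$. We divide the neighbors of an item into three groups, whose fates are decided by successive coins. Depending on the first two coins, the third group either stays together or is scattered. If it stays together, no count $N(S)$ can detect the order of the groups. If it is scattered, the counts barely detect the first two coins. These two facts let the adversary correlate its items with the coins almost invisibly.

**Scope.** Theorem 1 extends to small indivisible items (Section 3.1). We do not claim that its dependence on $\theta$ is optimal. Its algorithm needs one instance that respects the prediction, and we do not study the complexity of finding one if it is not supplied. Theorem 2 uses far more than exponentially many knapsacks in $\Delta$, so it establishes tightness in terms of $\Delta$, and not of $m$.

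### 1.2 Other Related Work

For one knapsack, demand bounds were also studied by Lan et al. [15]. Later work obtains tradeoffs between consistency and robustness for point predictions [6], convex sets of demands [11], and predicted critical values [9].

For many knapsacks, the closest work is by Lavastida et al. [16]. They show that the proportional weights of Agrawal et al. [3], computed on one matching instance, remain good on another. Their loss is measured by the $\ell_1$ distance between the type counts, which is maximal when the instances share no type. Theorem 1 gives robustness under closeness of the optima alone.

Plans computed from random samples of the input appear in [10, 20]. Jiang et al. [13] measure forecast error by a Wasserstein distance in each period, which requires a forecast of the order. An et al. [4] use predicted shadow prices under a nondegeneracy assumption. Aamand et al. [1] use predicted degrees, which are the values $N(S)$ for singletons. To our knowledge, no earlier result gives a ratio approaching one under our assumption.

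We borrow several ideas. Smoothing by perturbation is standard in online learning [2], and JITTER is a relative of proportional allocation. Martingale dual variables come from stochastic programming [19]. Hiding an order in the first differing digit comes from lower bounds for the greater-than function [8, 21]. The nesting in Section 4 follows the triangular instance of [14].

## 2 Preliminaries

Let $W=\sum_{t,i}s_{ti}$. Assigning a $1/\Delta$ fraction of every item to each eligible knapsack is feasible, so
$$W\le\Delta\cdot\mathrm{OPT}.\tag{2}$$

At prices $\lambda\in\mathbb R^m$, item $t$ *demands* a knapsack maximizing $p_{ti}-\lambda_is_{ti}$, provided that the maximum is positive. Let $c(\lambda)$ be the vector of total sizes demanded. The total *surplus* is
$$\Phi(\lambda)=\sum_t\max\Big(0,\max_{i\in E_t}(p_{ti}-\lambda_is_{ti})\Big).$$
This function is convex and nonincreasing. For $\lambda\ge0$ it equals $\max_{c\ge0}(V(c)-\lambda\cdot c)$, and $c(\lambda)$ attains the maximum.

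Fix any *surrogate* instance that obeys the two bounds and respects the prediction. We mark its quantities with hats. The functions $V$ and $\hat V$ are within a factor $1+\epsilon$ of each other, and both are at most $\theta\|c\|_1$. Hence
$$|\Phi(\lambda)-\hat\Phi(\lambda)|\le\epsilon\theta\big(\|c(\lambda)\|_1+\|\hat c(\lambda)\|_1\big)\qquad(\lambda\ge0).\tag{3}$$

A standard Gumbel variable $G$ has $\Pr[G\le r]=\exp(-e^{-r})$. Its mean is positive, and both $\Pr[G>r]$ and $\mathbb E(G-r)^+$ are at most $e^{-r}$.

**Lemma 3.** *Let $f$ be entire and real on the real line. Suppose that $|f|\le\eta$ on $[3/4,5/4]$ and $|f'(\zeta)|\le M$ for $|\zeta-1|\le1/2$. Then $|f'(1)|\le4k(\eta+M2^{-k})$ for every integer $k\ge1$.*

*Proof.* By Cauchy's estimate, the $n$th Taylor coefficient at $1$ has absolute value at most $M2^{n-1}$ for $n\ge1$. So the Taylor polynomial of degree $k$ is bounded by $\eta+M2^{-k}$ on $[3/4,5/4]$. Bernstein's inequality [7] states that a real polynomial $Q$ of degree at most $k$ has $|Q'(0)|\le k\max_{[-1,1]}|Q|$. Rescaling the interval gives the claim. $\square$

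## 3 The JITTER algorithm

Set
$$k=\lceil\log_2(1/\xi)\rceil,\qquad\rho=\theta\sqrt{k\xi},\qquad\Gamma=2\ln(\Delta/\epsilon),\qquad\delta=\rho/\Gamma .$$
We will prove a ratio of $1-O(\rho)$, so we may assume that $\rho$ is below a small constant. Note that $\delta\le\rho$.

**Step 1.** For base prices $y$, consider the random prices $\lambda=y-\delta G$, where the $G_i$ are independent standard Gumbel variables. Define
$$F(y)=\mathbb E\,\Phi(\lambda),\qquad x(y)=\mathbb E\,c(\lambda),\qquad X(y)=\|x(y)\|_1 .$$
Ties have probability zero, so $F$ is convex and differentiable with $\nabla F=-x$.

**Step 2.** Using the surrogate, choose $y$ to minimize $\hat F(y)+b\cdot y$ subject to $y\ge\rho\mathbf 1$. Write $x=x(y)$ and $\hat x=\hat x(y)$. The optimality conditions are
$$\hat x\le b,\qquad\hat x_i=b_i\ \text{ whenever }y_i>\rho.\tag{4}$$

**Step 3.** When an item arrives, send to each knapsack the fraction equal to the probability that the item demands it at prices $y-\delta G$. Discard whatever does not fit.

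### 3.1 Analysis

By (4), Step 3 discards nothing on the surrogate. Hence $\hat X(y)\le\hat V(b)\le2\,\mathrm{OPT}$. We also have $y_i\le\theta+\rho$ for every $i$. Otherwise $i$ would be demanded only when $G_i>\Gamma$, giving $\hat x_i\le e^{-\Gamma}\Delta b_i<b_i$, contrary to (4).

**Claim 4.** *If $y'\ge(\rho-\delta)\mathbf 1$, then $|F(y')-\hat F(y')|=O(\epsilon\theta)\big(X(y')+\hat X(y')+\mathrm{OPT}\big)$.*

*Proof.* Let $\lambda=y'-\delta G$, and let $\lambda^+$ be its positive part. Each $\lambda_i$ is negative with probability at most $e^{1-\Gamma}$, and its negative part has mean at most $\delta e^{1-\Gamma}$. Therefore
$$\mathbb E|\Phi(\lambda)-\Phi(\lambda^+)|\le\delta e^{1-\Gamma}W,\qquad\mathbb E\|c(\lambda^+)\|_1\le X(y')+\Delta e^{1-\Gamma}W .$$
By (2), both terms involving $W$ are $O(\epsilon^2\,\mathrm{OPT})$. The same bounds hold for the surrogate. Now apply (3) at $\lambda^+$. $\square$

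**Claim 5.** $\|x-\hat x\|_1=O(\rho/\theta)\cdot\mathrm{OPT}$.

*Proof.* Fix a set $S$ of knapsacks. Let
$$n_{ti}(r)=\exp\Big(\frac{p_{ti}-y_is_{ti}-r}{\delta s_{ti}}\Big),$$
so that $\Pr[p_{ti}-\lambda_is_{ti}\le r]=\exp(-n_{ti}(r))$. Put
$$n_t^\zeta=\zeta\sum_{i\in E_t\cap S}n_{ti}+\sum_{i\in E_t\setminus S}n_{ti},\qquad n_t=n_t^1 .$$
For $\zeta>0$, let $y^\zeta=y-\delta\ln\zeta\cdot\mathbf 1_S$. Integrating the tail of each item's surplus gives the first identity below. Differentiating it in the prices gives the second:
$$f(\zeta):=F(y^\zeta)=\sum_t\int_0^\infty\big(1-e^{-n_t^\zeta}\big)\,dr,\qquad\delta X(y^\zeta)=\sum_t\int_0^\infty n_t^\zeta e^{-n_t^\zeta}\,dr .$$
The $n_{ti}$ are bounded and decay exponentially on $r\ge0$, so $f$ extends to an entire function.

Raising every base price by $\delta\ln2$ halves each $n_t$. By convexity of $F$, it does not increase $X$. Thus
$$\sum_t\int_0^\infty n_te^{-n_t/2}\,dr\le2\delta X(y).$$
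It follows that $|f'(\zeta)|\le2\delta X(y)$ when $\operatorname{Re}\zeta\ge1/2$, and that $X(y^\zeta)\le\frac52X(y)$ for $\zeta\in[3/4,5/4]$. The same statements hold for the surrogate.

Put $B=X(y)+\mathrm{OPT}$. By Claim 4, Lemma 3 applies to $f-\hat f$ with $\eta=O(\epsilon\theta B)$ and $M=O(\delta B)$. Since $f'(1)=\delta\sum_{i\in S}x_i$, we get
$$\Big|\sum_{i\in S}(x_i-\hat x_i)\Big|=O\Big(\frac{k\epsilon\theta}{\delta}+k2^{-k}\Big)B=O(\rho/\theta)\,B .$$
Taking $S$ to be all knapsacks shows that $X(y)=O(\mathrm{OPT})$, because $\rho$ is small. Taking $S=\{i:x_i>\hat x_i\}$ and then its complement proves the claim. $\square$

*Proof of Theorem 1.* Let $u=y-\rho\mathbf 1\in[0,\theta]^m$. The profit sent in Step 3, before discarding, is $F(y)+\mathbb E[\lambda\cdot c(\lambda)]$. Since $\lambda_i\ge u_i-\delta(G_i-\Gamma)^+$, this is at least
$$F(y)+u\cdot x-\delta e^{-\Gamma}W\ \ge\ \Phi(y)+u\cdot x-\rho\,\mathrm{OPT}.$$
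Here we used Jensen's inequality and (2).

Let $x^*$ be the loads of an optimal solution. Then $x^*\le b$ and $\|x^*\|_1\le\mathrm{OPT}$, so
$$\Phi(y)\ge\mathrm{OPT}-y\cdot x^*\ge(1-\rho)\,\mathrm{OPT}-u\cdot b .$$
By (4), $u\cdot b=u\cdot\hat x$. Discarding loses at most $\theta\sum_i(x_i-b_i)^+\le\theta\|x-\hat x\|_1$. Altogether,
$$\mathrm{ALG}\ge(1-2\rho)\,\mathrm{OPT}-2\theta\|x-\hat x\|_1 ,$$
and Claim 5 completes the proof. $\square$

**Indivisible items.** Suppose that $s_{ti}\le\sigma b_i$ for all $t$ and $i$, where $\sigma\le1/4$. Draw fresh prices for each item, and place it in the demanded knapsack if it fits. The size $L_i$ sent to knapsack $i$ has mean $x_i$ and variance at most $\sigma b_ix_i$. The rejected size is at most $(L_i-(1-\sigma)b_i)^+$. If $x_i\ge b_i/4$, its mean is at most $(x_i-b_i)^++O(\sqrt\sigma)x_i$. Otherwise its mean is at most $\operatorname{Var}(L_i)/(2b_i)\le\sigma x_i$. So this randomized algorithm loses only a further $O(\theta\sqrt\sigma)$ in the ratio.

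## 4 Optimality of Competitive Ratio

From now on all instances are matching instances. We derive Theorem 2 from the following lemma, which we prove in Section 5.

**Lemma 6.** *There is a constant $C\ge1$ with the following property. Let $K\ge1$ be an integer, $0<\beta\le1/4$, and $\tau>0$, and put $\eta=C\beta\ln(1/\beta)/K$. Then there exist:*

- *a finite set $Z$ of knapsacks whose capacities $\pi(z)$ sum to one, and an instance $\hat I$ of total size one that can fill them all;*
- *a finite sequence $\omega$ of independent coins, and an instance $I_\omega$ that is released as the coins are revealed, using only the coins revealed so far;*
- *for each $z\in Z$, a $[0,1]$-valued martingale $M(z)$ with respect to the coins, starting at $\beta$.*

*The counts $\hat N$ of $\hat I$ and $N_\omega$ of $I_\omega$ satisfy the following.*

1. *Every item has at most $2^K$ eligible knapsacks. For all $\omega$ and $S$, we have $|N_\omega(S)-\hat N(S)|\le\hat N(S)\le2^K\pi(S)$.*
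2. *The expected total size of $I_\omega$ is one. If $M_t$ denotes the martingales when item $t$ arrives, then*
$$\mathbb E\sum_ts_t\max_{z\in E_t}M_t(z)\le\beta-\tfrac3{32}\beta .$$
3. *With probability at least $1-\tau$, the total size of $I_\omega$ is within $\tau$ of one, and $|N_\omega(S)-\hat N(S)|\le\eta$ for all $S$.*

*Proof of Theorem 2.* Let $K=\lfloor\frac14\log_2\Delta\rfloor$. Let $L$ be the least integer with $L\ge4$ and $12C\ln L\le\epsilon KL^2$. Since $\epsilon K=\Omega(\bar\xi)$, we have
$$L=O\Big(\sqrt{\ln(1/\bar\xi)/\bar\xi}\Big).$$
Apply Lemma 6 with $\beta=1/L$ and $\tau=\eta/L^2$. Then $12\eta/L\le\epsilon$ and $1/(KL)\le\eta\le C/K$. Put $R=2^KKL$.

**The instance.** Take $L$ independent copies of the construction, with sizes and capacities divided by $L$. Make every item of copy $r$ also eligible for $R$ independent samples from $\pi$ in each copy $r'<r$. This is a deterministic operation: we divide the item into pieces, one for each outcome of the samples, with sizes proportional to the probabilities.

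Add one special knapsack of capacity one. Add special items of total size one, each eligible for the special knapsack and, in the same way, for $R$ samples from every copy. The special items arrive first. The copies are then played in the order $L,L-1,\dots,1$.

Write $N$ and $V$ for the quantities of this instance. Write $\hat N$ and $\hat V$ for those of the instance obtained by using $\hat I$ in every copy. Then $\hat V(b)=2$.

By property 1, the total size eligible for a knapsack $z$ in any copy is at most $(2^{K+1}/L+3R)\pi(z)$, while its capacity is $\pi(z)/L$. Every item has at most $2^K+LR$ eligible knapsacks. So the degree is at most $4LR$. This is $O(\Delta^{3/4}\log^2\Delta)$, which is at most $\Delta$ for large $\Delta$.

**The prediction.** With probability at least $1-\eta/L$, property 3 holds in every copy. Assume this, and fix a set $S$. Let $S_r$ be its part in copy $r$, and let $e_r$ be the difference $N_\omega(S_r)-\hat N(S_r)$ within that copy before scaling. Put
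$$v_r=(1-\pi(S_r))^R,\qquad Q_r=v_1\cdots v_{r-1}.$$
Properties 1 and 3 give
$$|e_r|\le\eta\min\big(1,R\pi(S_r)\big)\le2\eta(1-v_r).$$
A fraction $Q_r$ of each item of copy $r$ misses $S$ in the lower copies. Hence
$$|N(S)-\hat N(S)|\le\frac1L\sum_{r=1}^L\big(\tau(1-Q_r)+2\eta\,Q_r(1-v_r)\big)\le\frac{3\eta}L(1-Q_{L+1}),$$
because the terms $Q_r(1-v_r)=Q_r-Q_{r+1}$ telescope. The special items alone give $\hat N(S)\ge1-Q_{L+1}$.

By (1), it follows that $|V(c)-\hat V(c)|\le(3\eta/L)\hat V(c)$ for all $c$. Since $12\eta/L\le\epsilon\le1$, the instance respects the fixed $\epsilon$-prediction $\ell=(1-3\eta/L)\hat V$.

**The profit.** Define the martingale $\mu(z)=\frac12\big((r-1)\beta+M(z)\big)$ for $z$ in copy $r$, and set $\mu=1$ on the special knapsack. All these values lie in $[0,1]$. Let $\mu_\infty$ denote the final values. For any algorithm,
$$\mathrm{ALG}\le\sum_zb_z\big(1-\mu_\infty(z)\big)+\sum_z\mathrm{load}(z)\,\mu_\infty(z).$$
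An assignment depends only on the coins revealed before it and on the algorithm's own randomness. Therefore
$$\mathbb E\,\mathrm{ALG}\le\sum_zb_z\big(1-\mu_0(z)\big)+\mathbb E\sum_ts_t\max_{z\in E_t}\mu_t(z).$$

While copy $r$ is played, the lower copies still have their initial values, which are at most $(r-1)\beta/2$. They do not affect the maximum. By property 2, copy $r$ contributes at most
$$\frac1L\Big(1-\frac{r\beta}2+\frac{r\beta}2-\frac{3\beta}{64}\Big)$$
to the right side. The special knapsack and items contribute one. Thus $\mathbb E\,\mathrm{ALG}\le2-3/(64L)$.

An $\alpha$-competitive algorithm has $\mathbb E\,\mathrm{ALG}\ge2\alpha(1-\eta/L)(1-3\eta/L)$. For large $\Delta$, the quantity $\eta\le C/K$ is small, and we obtain $\alpha\le1-1/(50L)$. $\square$

## 5 Need for the Logarithm

We now prove Lemma 6. The factor $1/K$ in its error is the source of the $\log\Delta$ in Theorem 2.

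### 5.1 Construction

Let $J$ and $g$ be large integers, with $g$ a square, and let $H$ be much larger than $Jg$. Take a complete ternary tree of depth $H$. Each leaf holds an independent coin that equals $1$ with probability $\beta$ and $0$ otherwise. The coins are revealed from left to right.

**Knapsacks.** A *history* for child $c\in\{1,2,3\}$ of a node is a possible outcome of all coins below the children $1,\dots,c-1$. Child $1$ has only the empty history.

We define *plans* recursively. There is a single, empty plan of depth $H$. A plan of depth $h<H$ consists of a child $c$ and, for each history for $c$, a *subplan* of depth $h+1$. Started at a node of depth $h$, the plan moves to child $c$ and continues with the subplan for the true history. The coin at the leaf it reaches is its *outcome*.

Let $\pi_h$ be the distribution on plans of depth $h$ that picks $c$ uniformly and draws the subplans independently from $\pi_{h+1}$. The knapsacks are the plans of depth $0$, with capacities $\pi=\pi_0$.

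Let $M(z)$ be the conditional expectation of the outcome of $z$ given the revealed coins. Whether $z$ reaches a given leaf depends only on earlier coins. So $M(z)=\beta$ until the coin of its leaf is revealed.

**A random distribution on plans.** Choose $d$ uniformly from $\{g,2g,\dots,Jg\}$. To *blur* a plan of depth at most $d$ is to replace all depth-$d$ plans inside it by independent samples from $\pi_d$.

We define a random distribution $\nu_h$ on plans of depth $h$, starting from $\nu_d=\pi_d$. For $d-g\le h<d$, we let $\nu_h$ *split* with probability $1/(d-h)$. For $h<d-g$ it never splits.

If $\nu_h$ does not split, choose a uniform child $c$ and an independent copy of $\nu_{h+1}$ for each history for $c$. A sample from $\nu_h$ has child $c$ and draws its subplans independently from these copies.

If $\nu_h$ splits, choose independent plans $z^1,z^2,z^3$, where $z^c$ is drawn from $\pi_h$ conditioned on having child $c$. Also choose a uniform *label* in $\{\mathsf A,\mathsf B,\mathsf C,\mathsf D\}$. A sample from $\nu_h$ is a uniformly random one of the three plans, modified as follows.

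- For label $\mathsf D$, the chosen plan is blurred.
- For the other labels, $z^1$ and $z^2$ are unchanged. In $z^3$, we blur the subplan of every history that is not *kept*.

Here each history for child $3$ determines the outcomes $a_1,a_2$ of $z^1,z^2$. It is kept if the label is $\mathsf A$ and $a_1=a_2$, or if the label is $\mathsf B$ and $a_1\ne a_2$. For label $\mathsf C$ no history is kept.

The copies in this recursion are indexed by sequences of child–history pairs. We draw the split decisions and labels for all such sequences in advance, and call them the *marks*. The subplans of $z^3$ to be blurred are selected independently of $z^3$. Induction on $h$ therefore gives the following fact.

> (∗) A sample from the random distribution $\nu_h$ has law $\pi_h$ and is independent of the marks.

**The instance $\hat I$.** Construct $\nu_0$, choose $k$ uniformly from $\{1,\dots,K\}$, and draw $2^k$ independent samples from $\nu_0$. For each outcome of this finite experiment, create an item. Its size is the probability of the outcome, and it is eligible for the sampled knapsacks. By (∗), dividing each item equally among its samples fills every knapsack exactly. Also by (∗), $\hat N(S)\le2^K\pi(S)$.

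**The instance $I_\omega$.** Given $\omega$, follow an item's construction from the root, along the true histories, until it splits. Say that this happens at node $u$ of depth $j$. Given $d$, the depth $j$ is uniform in $\{d-g,\dots,d-1\}$.

From now on, the label and the plans $z^c$ are those of this split, and $a_c$ is the true outcome of $z^c$ started at $u$. Let $q=2\beta(1-\beta)$. We multiply the size of the item by a weight $w$ and release it as follows.

| Label | Weight $w$ | Release time |
|---|---|---|
| $\mathsf A$ | $\mathbf 1[a_1=a_2=a_3]$ | after the last coin |
| $\mathsf B$ | $3/2$ | just before the first coin below $u$ |
| $\mathsf C$ | $(1+3q)/2$ | just before the first coin below $u$ |
| $\mathsf D$ | $1$ | just before the first coin below $u$ |

Items of weight zero are omitted. The coins to the left of $u$ determine whether the item splits at $u$, and with which label. So the release uses only revealed coins. Since $|w-1|\le1$, property 1 holds.

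Over random $\omega$, the bits $a_1,a_2,a_3$ are independent with mean $\beta$. They are all equal with probability $1-3q/2$, so $\mathbb Ew=1$.

Every eligible knapsack of the item passes through $u$. For labels $\mathsf B,\mathsf C,\mathsf D$, all of them therefore have $M=\beta$ at the release time. For label $\mathsf A$ with $w=1$, the true history is kept, so all of them have outcome $a_1$. The expectation in property 2 is thus
$$\frac14\Big(\beta^3+\beta\Big(3+\frac{3q}2\Big)\Big)=\beta-\frac{\beta(1-\beta)(1-2\beta)}4\le\beta-\frac3{32}\beta .$$

### 5.2 Analysis

It remains to prove property 3. Call $\omega$ *typical* if, below every node of depth at most $Jg$, the fraction of ones is within $1/g$ of $\beta$. For given $J$ and $g$, we choose $H$ so large that this has probability at least $1-\tau$.

Fix a typical $\omega$ and a set $S$. Expectations are now over the construction of $\nu_0$, including $d$. We write $o(1)$ for quantities that vanish as $J,g\to\infty$ with $K$ and $\beta$ fixed, uniformly in $H$, $S$, and typical $\omega$.

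Let $p=\nu_0(S)$, and define
$$\Psi(p)=\frac1K\sum_{k=1}^K(1-p)^{2^k},\qquad\mathrm{Err}(S)=\mathbb E\big[(w-1)\Psi(p)\big].$$
The total size of $I_\omega$ is $1+\mathrm{Err}(\emptyset)$, and
$$N_\omega(S)-\hat N(S)=\mathrm{Err}(\emptyset)-\mathrm{Err}(S).$$
Since $\sum_k2^k(1-p)^{2^k-1}\le2\sum_{n\ge1}(1-p)^{n-1}=2/p$, we have
$$|\Psi'(p)|\le\min\big(2^K,\ 2/(Kp)\big).\tag{5}$$

We describe a knapsack $z=z_0$ by following it along the true histories. The plan $z_h$ consists of a child $c_h$, the subplan $z_{h+1}$ for the true history, and the list $Y_h$ of its other subplans.

For $h<j$, the distribution $\nu_0$ fixes $c_h$ and draws $Y_h$ from a product $\Lambda_h$ of independent copies of $\nu_{h+1}$. Let $U_j=(c_h,\Lambda_h)_{h<j}$ and $U=(d,j,U_j)$. Let $P(U_j,z')$ be the probability that $z\in S$ when its first $j$ levels are drawn in this way and $z_j=z'$. Define:

- $p_c=P(U_j,z^c)$ for $c=1,2,3$;
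- $\tilde p$, the average of $P(U_j,\cdot)$ over the random modification of $z^3$;
- $\bar p$, the average of $P(U_j,\cdot)$ over $\pi_j$.

For labels $\mathsf A,\mathsf B,\mathsf C$ we have $p=(p_1+p_2+\tilde p)/3$. We call such an item *together* if the true history is kept, and *scattered* otherwise. Given $U$, the label and the three pairs $(p_c,a_c)$ are independent.

The next three claims are proved in the Supplementary Material. The first two identify $\tilde p$. The third says that $S$ cannot detect the order of the three groups.

**Claim 7.** $\mathbb E\big[|\tilde p-\bar p|\cdot\mathbf 1[\text{scattered}]\big]=o(1)$.

**Claim 8.** $\mathbb E\big[|\tilde p-p_3|\cdot\mathbf 1[\text{together}]\big]=o(1)$.

**Claim 9.** *Let $\phi(p,a)=(1-p)^n\,\mathbf 1[a=\alpha]$, where $n\in\{0,\dots,2^K\}$ and $\alpha\in\{0,1\}$. For each $c$,*
$$\mathbb E\,\Big|\mathbb E[\phi(p_c,a_c)\mid U]-\mathbb E[\phi(p_1,a_1)\mid U]\Big|=o(1).$$

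Label $\mathsf D$ contributes nothing to $\mathrm{Err}(S)$. For the other labels, use (5) and Claims 7 and 8 to replace $\tilde p$, and then average over the label. This gives $\mathrm{Err}(S)=\frac14(T_1+T_2)+o(1)$, where
$$T_1=\mathbb E\Big[\gamma\cdot\Psi\Big(\frac{p_1+p_2+p_3}3\Big)\Big],\qquad\gamma=\mathbf 1[a_1=a_2=a_3]-\mathbf 1[a_1=a_2]+\tfrac12\mathbf 1[a_1\ne a_2],$$
$$T_2=\frac32\,\mathbb E\Big[\big(q-\mathbf 1[a_1\ne a_2]\big)\,\Psi\Big(\frac{p_1+p_2+\bar p}3\Big)\Big].$$

**Items that stay together.** By the multinomial theorem, $\Psi((p_1+p_2+p_3)/3)$ is a convex combination of products $\prod_c(1-p_c)^{n_c}$. So conditional independence and Claim 9 let us replace the three pairs $(p_c,a_c)$ by conditionally independent copies of $(p_1,a_1)$. This changes $T_1$ by $o(1)$.

The pairs are now exchangeable, so we may average $\gamma$ over all permutations of the three indices. If the bits are all equal, then $\gamma=0$. Otherwise exactly one of the three pairs of bits agrees, and the average is $-\frac13+\frac12\cdot\frac23=0$. Hence $T_1=o(1)$.

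**Scattered items.** Given $U$, the bits $a_1$ and $a_2$ are the coins of independent uniform leaves below two children of $u$. Since $\omega$ is typical, $\Pr[a_1\ne a_2\mid U]=q+o(1)$. As $\bar p$ is determined by $U$, subtracting $\Psi(\bar p/3)$ from the last factor in $T_2$ changes $T_2$ by $o(1)$.

Put $D=(p_1+p_2)/\bar p$. If $\bar p=0$, then $p_1=p_2=0$, and we put $D=0$. We have $\mathbb E[p_1+p_2+p_3\mid U]=3\bar p$, so $\mathbb ED\le3$. By (5) and Jensen's inequality,
$$|T_2|\le\frac3K\,\mathbb E\Big[\big(q+\mathbf 1[a_1\ne a_2]\big)\ln(1+D)\Big]+o(1)\le\frac{3q}K\Big(\ln4+\ln\Big(1+\frac3q\Big)\Big)+o(1).$$

Thus $|\mathrm{Err}(S)|\le O(\beta\ln(1/\beta)/K)+o(1)$ for every $S$. For $S=\emptyset$ we have $D=0$, so $\mathrm{Err}(\emptyset)=o(1)$. Taking $J$ and $g$ large proves property 3, and with it Lemma 6. $\square$

## 6 Conclusions

For fractional multiple knapsack with a bounded spread of values, an accurate prediction of the optimum for all capacities is enough to approach the optimum online. For large degree $\Delta\ge\epsilon^{-2}$ and an unrestricted number of knapsacks, the best possible loss is $\sqrt{\bar\xi}$ up to factors logarithmic in $1/\bar\xi$.

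Three questions remain open. Can the linear dependence on $\theta$ be made logarithmic? What accuracy is needed as a function of the number of knapsacks? And what is the best ratio for matching when $\epsilon$ is a small constant and the degree is unbounded?

## Supplementary Material

## A Missing Proofs

The coins $\omega$ and the set $S$ remain fixed, and $\|\cdot\|$ denotes the $L_2$ norm. We repeatedly use that the increments of a $[0,1]$-valued martingale are orthogonal, so their squared norms sum to at most one.

*Proof of Claim 7.* For $z\sim\pi$, consider the martingale
$$S_h=\Pr\big[z\in S\mid(c_i,Y_i)_{i<h}\big].$$
Now construct $\nu_0$ and draw $z$ from it. Given $d$ and $j$, the plan $z$ still has law $\pi$. This follows by applying (∗) to the lists $Y_h$ with $h<j$ and to the split.

Condition on the construction and on $c_j=3$, which has conditional probability $1/3$. The conditional mean of $S_j$ is $\bar p$. If the item is scattered, then $z_d$ is a fresh sample from $\pi_d$, independent of $(c_i,Y_i)_{i<d}$. In that case the conditional mean of $S_d$ is $\tilde p$.

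So, given $d$ and $j$, the expectation in the claim is at most
$$3\,\mathbb E|S_d-S_j|\le3\|S_d-S_{d-g}\|.$$
The squares of these norms sum to at most one over the $J$ choices of $d$. The average of the right side is therefore at most $3/\sqrt J$. $\square$

For the other two claims, we fix $d$ and put all the depths on one probability space. For every $h<d$, independently choose a uniform $c_h$, a product $\Lambda_h$ of independent copies of $\nu_{h+1}$ (one for each false history), and $Y_h\sim\Lambda_h$. Then choose $z_d\sim\pi_d$. By (∗), this describes a plan $z\sim\pi$.

For $h\le d$, put $U_h=(c_i,\Lambda_i)_{i<h}$ and
$$P_h=P(U_h,z_h)=\Pr[z\in S\mid U_d,z_h].$$
The information $(U_d,z_h)$ decreases with $h$. Thus $P_h$ is a martingale in reverse order, and
$$\sum_{h<d}\|P_h-P_{h+1}\|^2\le1.\tag{6}$$
Let $a$ be the outcome of $z$. Given $d$ and $j$, the triple $(U_j,p_c,a_c)$ has the law of $(U_j,P_j,a)$ conditioned on $c_j=c$.

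*Proof of Claim 8.* Let $P_h^\circ$ be obtained from $P_h$ by averaging out all depth-$d$ plans inside $Y_h$. We first show that, for $d-g\le h<d$,
$$\|P_h-P_h^\circ\|^2\le8\|P_h-P_{h+1}\|^2.\tag{7}$$

Each position of a depth-$d$ plan in $Y_h$ corresponds to a sequence of child–history pairs. Let $T$ be the set of positions for which the first split along this sequence, in the construction of $\Lambda_h$, has label $\mathsf D$. If $h=d-1$, let $T$ contain all positions. Resample the positions in $T$ from $\pi_d$, and let $P_h'$ be the resulting value of $P_h$.

This resampling preserves the distribution $\Lambda_h$, which already blurs those positions. It also leaves $P_{h+1}$ unchanged. Hence $\|P_h'-P_{h+1}\|=\|P_h-P_{h+1}\|$, and
$$\|P_h-P_h'\|^2\le4\|P_h-P_{h+1}\|^2 .$$

For a lower bound, condition on $U_h$, $c_h$, $z_{h+1}$, and all of $Y_h$ except its depth-$d$ plans. We do not condition on $\Lambda_h$. By (∗), these plans are independent samples from $\pi_d$, and they are independent of $T$. Each position belongs to $T$ with probability at least $1/4$.

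We use the Efron–Stein decomposition [18, Chapter 8]. A function of independent variables has an orthogonal expansion $\sum_If_I$, indexed by sets of variables, in which $f_\emptyset$ is its mean. Resampling a fixed set $T$ changes the function by $2\sum_{I\cap T\ne\emptyset}\|f_I\|^2$ in mean square. Applying this to $P_h$, averaging over $T$, and removing the conditioning gives
$$\|P_h-P_h'\|^2\ge\tfrac12\|P_h-P_h^\circ\|^2 .$$
This proves (7).

If the item is together, then $\tilde p$ is obtained from $p_3$ by averaging out the depth-$d$ plans of $z^3$ under some false histories. Those histories, and the event of being together, are determined by $U$, $z^1$, $z^2$, and the label. Given $d$ and $j$, these are independent of $z^3$. Averaging out the plans under all false histories can only increase the mean square change. So, given $d$ and $j$,
$$\mathbb E\big[(\tilde p-p_3)^2\,\mathbf 1[\text{together}]\big]\le\mathbb E\big[(P_j-P_j^\circ)^2\mid c_j=3\big]\le24\|P_j-P_{j+1}\|^2 .$$
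By (6), the average over $j$ is at most $24/g$. The claim follows from Cauchy–Schwarz. $\square$

*Proof of Claim 9.* Each value of $c_j$ has probability $1/3$, independently of $U_j$. It therefore suffices to show that the average over $j\in\{d-g,\dots,d-1\}$ of
$$\big\|\,\mathbb E[\phi(P_j,a)\mid U_j,c_j]-\mathbb E[\phi(P_j,a)\mid U_j]\,\big\|\tag{8}$$
is $o(1)$.

Divide these depths into $\sqrt g$ intervals of length $\sqrt g$, and let $j'$ be the first depth in the interval containing $j$. By (6) and orthogonality, the average of $\|P_j-P_{j'}\|^2$ is at most $1/\sqrt g$. The function $\phi$ is $2^K$-Lipschitz in its first argument. So replacing $P_j$ by $P_{j'}$ changes the average of (8) by at most $2^{K+1}g^{-1/4}$.

Within one interval, $\phi(P_{j'},a)$ is a single $[0,1]$-valued random variable. Its conditional expectations given $U_h$ form a martingale in $h$. Since $U_{j+1}$ determines $(U_j,c_j)$, the modified expression (8) is at most the norm of the increment of this martingale from $j$ to $j+1$. Its average over the interval is at most $g^{-1/4}$. $\square$
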